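# COLUMN SCALING WITH OUTLYING EIGENVALUES AND THE MATRIX-VECTOR COMPLEXITY OF BOX-CONSTRAINED LEAST-SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider box-constrained least-squares problems whose Hessian is positive definite, has known spectral bounds, and is accessed through products. Suppose that an unknown column scaling places all but $k$ large and $j$ small eigenvalues in $[1,\kappa]$. We give a randomized method that finds, with $\tilde O(k+\sqrt\kappa)$ products, a scaling with $\tilde O(k+1)$ large and $\tilde O(j+1)$ small eigenvalues outside $[1,64\kappa]$. With $\tilde O(k+(j+1)\sqrt\kappa)$ products we obtain a diagonal-plus-low-rank preconditioner of condition number $O(\kappa)$. The constrained problem is solved with this many products per digit of accuracy, without knowledge of $k$, $j$ or $\kappa$. Capped at the dimension, this count is optimal in the worst case up to logarithms. The analysis assumes exact arithmetic, and for the constrained solver it counts products only.

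## 1. Introduction.

This paper concerns the number of matrix-vector products needed to solve

$$\min_{x\in\Omega}\ q(x)=\frac12\|Ax-b\|^2+\frac\mu2\|x\|^2,\qquad \Omega=\{x\in\mathbb R^n:\ l\le x\le u\},\tag{1.1}$$

where $n\ge2$, $\mu\ge0$, and infinite bounds are allowed. The Hessian $H=A^TA+\mu I$ is assumed to be positive definite, with known lower and upper bounds on its spectrum. After multiplying $q$ by a constant, we have

$$I\preceq H\preceq\beta I.\tag{1.2}$$

Our estimates depend on $\beta$ only through its logarithm, so crude bounds suffice. Given $x_0\in\Omega$, we seek $x\in\Omega$ with

$$q(x)-q^*\le\varepsilon\,(q(x_0)-q^*),\tag{1.3}$$

where $q^*$ is the optimal value.

Bellavia, Gondzio and Morini [3] solve (1.1) by combining a Barzilai-Borwein iteration with an affine-scaling Newton method. Their preconditioner factorizes the Gram matrix of some columns and treats the others diagonally. Their spectral bounds and experiments show a strong dependence on the column scaling, which they choose by a 1-norm rule. This raises the question studied here: how should the columns be scaled when part of the matrix will be treated exactly, and what does it cost to find that scaling?

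We say that $H$ is *of type* $(k,j,\kappa)$, for integers $0\le k,j<n$ and $\kappa\ge1$, if there is a positive diagonal matrix $Z$ such that

$$Z^{1/2}HZ^{1/2}\ \text{ has at most $k$ eigenvalues above $\kappa$ and at most $j$ below $1$.}\tag{1.4}$$

If $Z$ is known and there are no bounds, the Conjugate Gradient (CG) method needs at most $k+(j+1)\sqrt\kappa$ iterations, up to logarithmic factors [1]. For a positive definite $M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ we therefore put

$$\chi(M)=\min_{k+j<n}\left\{k+(j+1)\sqrt{\frac{\lambda_{k+1}}{\lambda_{n-j}}}\right\},\qquad \chi^*(H)=\inf_Z\chi(Z^{1/2}HZ^{1/2}).\tag{1.5}$$

Work on optimal scaling has concentrated on the case $k=j=0$, that is, on the smallest condition number $\kappa^*$ attainable by scaling [13, 26]. Such a scaling can be computed by semidefinite programming [19]. Jambulapati et al. [16] approximate it with $\tilde O((\kappa^*)^{3/2})$ products. They observe that Jacobi scaling solves linear systems with $\tilde O(\kappa^*)$ products, and ask whether $\sqrt{\kappa^*}$ can be reached.

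Outlying eigenvalues have been treated by deflation [18], partial Cholesky factorization [4] and randomized low-rank approximation [9, 14, 15]. The guarantees of these techniques refer to a scaling fixed beforehand. Choosing the diagonal and the low-rank part together is a nonconvex problem, and exact decomposition into a diagonal and a semidefinite matrix of least rank is NP-hard [25]. For nonnegativity constraints, the method of [20] spends $O(\sqrt{\operatorname{cond}(H)})$ CG iterations on each active-set step. The coordinate method of [10] is scale invariant, but it needs nonnegative data and access to single columns.

In this work we show that $\tilde O(\chi^*(H)\log(1/\varepsilon))$ products suffice for (1.1), with high probability. The method is given neither the scaling, nor the numbers of outliers, nor the active set. Since $\chi^*\le\sqrt{\kappa^*}$, the bound is never worse than the target of [16], apart from logarithms. Our contribution lies in the outliers: $\chi^*$ can be at most $2$ when both $\sqrt{\kappa^*}$ and the value of $\chi$ after Jacobi scaling are of order $n$.

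The main step replaces the number of outliers by a potential that is within logarithmic factors of a smoothed count and is convex in the logarithms of the scale factors. We minimize it along a path on which CG can always evaluate its gradient cheaply. As a consequence, any diagonal-plus-low-rank preconditioner can be matched, within a constant factor in the condition number and logarithmic factors in the rank plus one. We know of no earlier polynomial-time method with this guarantee.

All results are in exact arithmetic. The constrained solver uses explicit quadratic subproblems, which require no products and whose arithmetic cost is not counted.

In Section 2 we discuss the measure $\chi^*$. Sections 3 and 4 present the potential and the scaling method. The preconditioner is built in Section 5 and applied to (1.1) in Section 6. Section 7 proves a lower bound for randomized algorithms.

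### 1.1. Notations.

A *product* is a multiplication by $H$, hence one by $A$ and one by $A^T$. The vector $A^Tb$ is computed once. We write $g=\nabla q$, $e$ for the vector of ones, and $\circ$ for the componentwise product. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_G^2=x^TGx$. The accuracy $\varepsilon$ and the failure probability $\delta$ lie in $(0,1/2)$. The symbol $\tilde O$ hides an absolute constant times a fixed power of

$$L=\log(8n\beta/\delta).$$

By (1.2), $H$ is always of type $(k,j,\beta)$. In Sections 3–6 we therefore take $\kappa\le\beta$.

## 2. The clustering measure.

Condition (1.4) describes a familiar class of preconditioners. Suppose that

$$P=\Lambda+P_+-P_-,\qquad P\preceq H\preceq\kappa P,\tag{2.1}$$

where $\Lambda$ is positive diagonal and $P_+$, $P_-$ are positive semidefinite, of rank at most $k$ and $j$. Then (1.4) holds with $Z=\Lambda^{-1}$, by Weyl's inequalities. Conversely, (1.4) gives such a $P$: replace the eigenvalues in $[1,\kappa]$ by $1$, keep the others, and undo the scaling. Nyström, additive coarse-space and limited-memory quasi-Newton preconditioners with a diagonal base have this form. So does partial Cholesky, after an arbitrarily small diagonal perturbation.

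The following example shows why the two parts of $P$ must be chosen together. Let

$$H=\Lambda+vv^T,\qquad \Lambda_{ii}=\frac{i^2}{2n^2},\qquad v_i=\sqrt{1-\Lambda_{ii}}.$$

Scaling by $\Lambda^{-1}$ gives $\chi^*(H)\le2$. The matrix has unit diagonal, so Jacobi scaling leaves it unchanged. By interlacing, $\lambda_{k+1}/\lambda_{n-j}\ge (n-k)^2/(j+2)^2$ for $j<n-1$, and hence $\chi(H)\ge n/2$. Moreover, under any scaling the leading $2\times2$ block has condition number at least $1/(1-H_{12}^2)\ge2n^2/5$. Thus $\sqrt{\kappa^*}\ge n/2$ as well.

Without bounds, CG can be much faster than $\chi$ suggests, for instance when there are only two distinct eigenvalues. Active bounds can remove this advantage, whatever the spectrum. The proof below is an instance of the imbedding construction of Fan and Pall [11].

**PROPOSITION 2.1.** *Take any positive spectrum with $\chi\ge2$, and let $d=\lfloor\chi/2\rfloor$. There is a nonnegative least-squares problem whose Hessian has this spectrum and has the following property. CG, started at zero and restricted to the variables that are positive at the solution, needs $d$ iterations to achieve (1.3) with $\varepsilon<1/d^2$.*

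*Proof.* Since $\chi\le n$, we have $2d\le n$. For $1\le i\le d$, the choice $k=d-1$, $j=i-1$ in (1.5) gives

$$\lambda_{n-i+1}\le\lambda_d\left(\frac{i}{d+1}\right)^2\le\lambda_d\sin^2\frac{i\pi}{2(d+1)}=:t_i\le\lambda_i.$$

Hence the plane spanned by eigenvectors $i$ and $n-i+1$ contains a unit vector with Rayleigh quotient $t_i$. These $d$ vectors are orthogonal and conjugate. The $t_i$ are the eigenvalues of the $d\times d$ matrix $T=(\lambda_d/4)\operatorname{tridiag}(-1,2,-1)$. An orthogonal change of basis therefore gives a matrix $H$ with the prescribed spectrum and leading block $T$.

Take $\mu=0$, $A=H^{1/2}$ and $A^Tb=(e_1,-\theta e)$, with $\theta$ large. Since $T^{-1}e_1>0$, the solution is $(T^{-1}e_1,0)$. The $t$th CG iterate is supported on the first $t$ coordinates, where the largest possible decrease of $q$ is proportional to $t/(t+1)$. For $t<d$ the relative error is thus at least $(d-t)/(d(t+1))\ge1/d^2$. □

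## 3. The potential function.

Assume that $H$ is of type $(k,j,\kappa)$. Set

$$R=\log(8\beta),\qquad \sigma=64\kappa,\qquad M(y)=e^{Y/2}He^{Y/2},\qquad Y=\operatorname{diag}(y).$$

For $y\in[-R,R]^n$ the eigenvalues of $M(y)$ lie in $[e^{-R},e^{2R}]$. The scale factors in (1.4) may have an arbitrarily wide range, so we first show that this box is large enough.

**LEMMA 3.1.** *There is $y^\circ\in[-R,R]^n$ such that $M(y^\circ)$ has at most $k$ eigenvalues above $\sigma/4$ and at most $j$ below $4$.*

*Proof.* Let $Z$ satisfy (1.4), and put $Z'=Z+I/\beta$ and $Z''=(Z'^{-1}+I)^{-1}$. The scaled matrix has the same eigenvalues as $H^{1/2}ZH^{1/2}$. Passing to $Z'$ adds $H/\beta$ to the latter matrix, so each eigenvalue increases by an amount in $[0,1]$. Passing to $Z''$ adds $H^{-1}$ to its inverse, so each reciprocal eigenvalue increases by an amount in $[0,1]$.

With $Z''$ there are therefore at most $k$ eigenvalues above $2\kappa$ and at most $j$ below $1/2$. The diagonal entries of $Z''$ lie in $[1/(1+\beta),1]$. Take $e^{Y^\circ}=8Z''$. □

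Let $p$ be the smallest odd positive integer with $(16/25)^{p-1}\le1/n$, and define

$$Q(t)=\sum_{i>p/2}\binom pi t^i(1-t)^{p-i},\qquad \phi(\lambda)=Q\!\left(\frac{\lambda}{1+\lambda}\right),\qquad \psi(\lambda)=\int_0^\lambda\phi(t)^2\,\frac{dt}{t}.$$

The polynomial $Q$ is a binomial tail. Thus $\phi$ increases from $0$ to $1$, satisfies $\phi(\lambda)+\phi(1/\lambda)=1$, and has $\phi(1)=1/2$. From

$$\phi(\lambda)=(1+\lambda)^{-p}\sum_{i>p/2}\binom pi\lambda^i$$

we see that $\phi(\lambda)/\lambda^p$ is nonincreasing. We also see that, for $t\le1/4$,

$$\phi(t)^2\le\left(\frac{4t}{(1+t)^2}\right)^p\le\frac{4t}{n}.$$

Integrating these two facts, and using $\phi\le1$ and $R>2$, gives

$$\phi(\lambda)^2\le2p\,\psi(\lambda),\qquad \psi(1/4)\le\frac1n,\qquad \psi(e^{2R})\le4R.\tag{3.1}$$

For a weight $w>0$, and with $M=M(y)$, the potential is

$$F_w(y)=\operatorname{tr}\psi(M/\sigma)+w\operatorname{tr}\psi(M^{-1}).\tag{3.2}$$

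We also use

$$U=\phi(M/\sigma),\qquad V=\phi(M^{-1}),\qquad S_w(y)=\operatorname{tr}U^2+w\operatorname{tr}V^2.$$

If $n_+$ and $n_-$ count the eigenvalues of $M$ above $\sigma$ and below $1$, then

$$\tfrac14(n_++w\,n_-)\le S_w(y)\le2p\,F_w(y).\tag{3.3}$$

Lemma 3.1 and (3.1) bound the two traces in $F_w(y^\circ)$ by $4R(k+1)$ and $4R(j+1)$. Hence

$$F_w(y^\circ)\le\bar F:=8R(k+1)\qquad\text{for}\quad w\le\bar w:=\frac{k+1}{j+1}.\tag{3.4}$$

An outlier is charged only the logarithm of its size, as in the log-det heuristic for rank minimization [12]. In the variables $y$ this charge is convex. Convexity of spectral functions under exponential scalings is known [21, 24]. We also need a curvature bound proportional to the value of the potential, and we prove both facts together.

**LEMMA 3.2.** *The function $F_w$ is convex, with*

$$(\nabla F_w(y))_i=(U^2)_{ii}-w(V^2)_{ii}.\tag{3.5}$$

*If $\|h\|_\infty\le1/(4p)$, then*

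$$F_w(y+h)\le F_w(y)+\nabla F_w(y)^Th+8p^2\|h\|_\infty^2F_w(y).\tag{3.6}$$

*Proof.* Let $f(t)=F_w(y+th)$ and $\Delta=\operatorname{diag}(h)$. Along this line $\dot M=(\Delta M+M\Delta)/2$. Therefore

$$f'(t)=\operatorname{tr}(\Delta\,\gamma(M)),\qquad \gamma(\lambda)=\phi(\lambda/\sigma)^2-w\,\phi(1/\lambda)^2,$$

which proves (3.5). Let $\tilde\Delta$ be $\Delta$ expressed in an orthonormal eigenbasis of $M$. The formula for the derivative of a matrix function [5, Chapter V] gives

$$f''(t)=\sum_{i,r}c_{ir}\tilde\Delta_{ir}^2,\qquad c_{ir}=\frac{\gamma(\lambda_i)-\gamma(\lambda_r)}{\lambda_i-\lambda_r}\cdot\frac{\lambda_i+\lambda_r}{2},$$

with the limiting value when eigenvalues coincide. Since $\gamma$ is increasing, $f''\ge0$.

For $a>a'>0$ we have

$$\phi(a)^2-\phi(a')^2\le\phi(a)^2\left(1-(a'/a)^{2p}\right)\le2p\,\phi(a)^2\,\frac{a-a'}{a},$$

and so

$$\left(\phi(a)^2-\phi(a')^2\right)\frac{a+a'}{2(a-a')}\le2p\,\phi(a)^2.$$

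The quotient $(a+a')/|a-a'|$ is unchanged when both numbers are divided by $\sigma$ or inverted. Applying the last inequality to the two terms of $\gamma$ gives

$$c_{ir}\le2p(m_i+m_r),\qquad m_i=\phi(\lambda_i/\sigma)^2+w\,\phi(1/\lambda_i)^2.$$

Each row of $\tilde\Delta$ has norm at most $\|h\|_\infty$, and $\sum_i m_i=S_w$. By (3.3),

$$f''(t)\le4p\|h\|_\infty^2S_w(y+th)\le8p^2\|h\|_\infty^2f(t).$$

Similarly $|f'(t)|\le2p\|h\|_\infty f(t)$. If $\|h\|_\infty\le1/(4p)$, this gives $f(t)\le2f(0)$ on $[0,1]$, and Taylor's formula yields (3.6). □

## 4. The scaling method.

The gradient (3.5) can be estimated from $U\xi$ and $V\xi$ for Gaussian vectors $\xi$, in the way that effective resistances are estimated in [23]. We have

$$U=I-Q\big((I+M/\sigma)^{-1}\big),\qquad V=Q\big((I+M)^{-1}\big).\tag{4.1}$$

Each of the two vectors is thus obtained from $p$ successive linear systems. CG solves these quickly if $M$ has few eigenvalues above $\sigma$, regardless of how many are small.

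We therefore start with all eigenvalues small and give them little weight:

$$y_0=-Re,\qquad w_0=1/n.$$

The weight is then raised slowly, while conditional gradient steps keep the potential bounded. Steps measured in the maximum norm of logarithmic scale factors were used for matrix balancing in [7].

The parameters are

$$\eta=\frac1{128p^2R^2},\qquad T=\left\lceil\frac8\eta\log(n(k+1))\right\rceil,\qquad s=\left\lceil8(32pR)^2\log\frac{6nT}\delta\right\rceil,$$

$$\bar k=\min\{n,\lfloor256pR(k+1)\rfloor\},\qquad \bar j=\min\{n,\lfloor256pR(j+1)\rfloor\},$$

$$I_{CG}=\bar k+\left\lceil\sqrt\sigma\,\log(24np3^p)\right\rceil.$$

> **SCALING ALGORITHM. $t$th iteration**
>
> Given $y_t\in[-R,R]^n$ and $w_t$. Let $M=M(y_t)$.
>
> 1. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_s$.
> 2. Compute approximations $\hat u_r$ of $U\xi_r$ and $\hat v_r$ of $V\xi_r$ from (4.1), with $Q$ expanded in monomials. For each linear system use $I_{CG}$ iterations of CG from zero.
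> 3. Set $\hat g=\frac1s\sum_{r=1}^s(\hat u_r\circ\hat u_r-w_t\,\hat v_r\circ\hat v_r)$.
> 4. Set $y_{t+1}=(1-\eta)y_t-\eta R\operatorname{sign}(\hat g)$.
> 5. Set $w_{t+1}=\min\{\bar w,(1+\eta/4)w_t\}$.

**LEMMA 4.1.** *Condition on the previous iterations, and suppose that $F_{w_t}(y_t)\le4\bar F$. With probability at least $1-\delta/T$,*

$$\|\hat g-\nabla F_{w_t}(y_t)\|_1\le4(k+1).\tag{4.2}$$

*Proof.* By (3.3), $S_{w_t}(y_t)\le64pR(k+1)$, and at most $\bar k$ eigenvalues of $M$ exceed $\sigma$. Both matrices inverted in (4.1) therefore have their spectrum in $[1,1+\sigma]$, apart from at most $\bar k$ larger eigenvalues.

In the polynomial bound for CG, use one linear factor to annihilate each larger eigenvalue. These factors have modulus at most one on $[1,1+\sigma]$. Use a Chebyshev polynomial for that interval with the remaining degree. The error in the energy norm is then reduced by a factor of at most

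$$2\exp\left(-\frac{2(I_{CG}-\bar k)}{\sqrt{1+\sigma}}\right)\le\tau:=\frac1{12np3^p}.$$

Both matrices dominate $I$, so the Euclidean error of each solve is at most $\tau$ times the norm of its right-hand side. After $i\le p$ successive solves starting from $\xi_r$, the error is at most $((1+\tau)^i-1)\|\xi_r\|\le2p\tau\|\xi_r\|$. The absolute values of the coefficients of $Q$ sum to at most $3^p$. Hence

$$\|\hat u_r-U\xi_r\|\le\frac{\|\xi_r\|}{6n},\qquad \|\hat v_r-V\xi_r\|\le\frac{\|\xi_r\|}{6n}.\tag{4.3}$$

For each $i$, consider the averages over $r$ of $(U\xi_r)_i^2$, $(V\xi_r)_i^2$ and $(\xi_r)_i^2$. Each is its mean times a chi-square variable with $s$ degrees of freedom divided by $s$. Such a variable differs from $1$ by more than $\theta\in(0,1)$ with probability at most $2e^{-s\theta^2/8}$. Thus, with probability at least $1-\delta/T$, all $3n$ averages have relative error at most $1/(32pR)$.

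On this event, sampling contributes at most $S_{w_t}(y_t)/(32pR)\le2(k+1)$ to the left side of (4.2). Since $\|U\|,\|V\|\le1$, (4.3) gives

$$\|\hat u_r\circ\hat u_r-U\xi_r\circ U\xi_r\|_1\le\frac{\|\xi_r\|^2}{2n},$$

and likewise for $V$. The average of $\|\xi_r\|^2$ is at most $2n$. The inexact solves therefore contribute at most $1+w_t\le2(k+1)$. □

**THEOREM 4.1.** *Let $H$ satisfy (1.2) and be of type $(k,j,\kappa)$. With probability at least $1-\delta$, the matrix $M(y_T)$ has at most*

$$\bar k=O\big((k+1)\log n\,\log(2\beta)\big)$$

*eigenvalues above $64\kappa$, and at most*

$$\bar j=O\big((j+1)\log n\,\log(2\beta)\big)$$

*eigenvalues below $1$. The algorithm uses $O(L^{13}(k+\sqrt\kappa))$ products and $\tilde O(n(k+\sqrt\kappa))$ further operations.*

*Proof.* We show by induction that $F_{w_t}(y_t)\le4\bar F$, provided that (4.2) held at all earlier iterations. Since $M(y_0)=H/(8\beta)$, (3.1) gives $F_{w_0}(y_0)\le1+4R\le4\bar F$.

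For the inductive step write $F=F_{w_t}$, $y=y_t$ and $z=-R\operatorname{sign}(\hat g)$. The point $z$ minimizes $\hat g^Tz$ over the box, so $\hat g^T(z-y^\circ)\le0$. By convexity, (3.4) and (4.2),

$$\nabla F(y)^T(z-y)\le\nabla F(y)^T(y^\circ-y)+(\nabla F(y)-\hat g)^T(z-y^\circ)\le2\bar F-F(y).$$

The step $h=\eta(z-y)$ satisfies $\|h\|_\infty\le2\eta R\le1/(4p)$ and $8p^2\|h\|_\infty^2\le\eta/4$. Lemma 3.2 gives

$$F(y_{t+1})\le\left(1-\frac{3\eta}4\right)F(y)+2\eta\bar F\le4\bar F\left(1-\frac\eta4\right).$$

Step 5 increases the potential by a factor of at most $1+\eta/4$, which completes the induction.

By Lemma 4.1 and a union bound, the invariant holds up to $t=T$ with probability at least $1-\delta$. Since $(1+\eta/4)^T\ge n(k+1)$, we have $w_T=\bar w$. Now (3.3) gives

$$n_++\bar w\,n_-\le256pR(k+1),$$

which proves both counts.

Finally, the algorithm performs at most $2psT\,I_{CG}$ CG iterations, each costing one product and $O(n)$ operations. Here $p=O(L)$, $s=O(L^5)$, $T=O(L^5)$ and $I_{CG}=O(L^2(k+\sqrt\kappa))$. □

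The cost of finding the scaling does not depend on $j$. We have not tried to optimize the power of $L$.

## 5. Construction of the preconditioner.

With the scaling fixed, the outliers can be removed by established techniques. We use a Nyström approximation [14, 15] at the upper end of the spectrum and a coarse-space correction [18] at the lower end. One form of the usual range-finding argument covers both.

**LEMMA 5.1.** *Let $G\succ0$ have at most $r$ eigenvalues above $1$, where $1\le r\le n$, and put $\zeta=\delta^2/(12n^3)$. Let $f$ satisfy $|f|\ge1$ at the eigenvalues above $2$, and $|f|\le\zeta$ at the eigenvalues not exceeding $1$. For a standard Gaussian $n\times r$ matrix $\Xi$, set*

$$W=f(G)\Xi,\qquad N=GW(W^TGW)^\dagger W^TG.$$

*Then $0\preceq N\preceq G$, and $G\preceq N+3I$ with probability at least $1-\delta$.*

*Proof.* We have $N\succeq0$ and $x^T(G-N)x=\min_c\|x-Wc\|_G^2$, which gives the first assertion. By rotational invariance, take $G$ diagonal with its $r$ largest entries first. Let $\Xi_1$ consist of the first $r$ rows of $\Xi$.

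Given $x$, choose $c$ so that $(\Xi_1c)_i=x_i/f(\lambda_i)$ when $\lambda_i>2$, and $(\Xi_1c)_i=0$ for the other $i\le r$. Then $\|c\|\le\|\Xi_1^{-1}\|\,\|x\|$. On the first $r$ coordinates, $Wc$ cancels exactly the components of $x$ with $\lambda_i>2$. On the remaining coordinates $\lambda_i\le1$ and $|f(\lambda_i)|\le\zeta$. Hence

$$\|x-Wc\|_G\le\left(\sqrt2+\zeta\|\Xi\|\,\|\Xi_1^{-1}\|\right)\|x\|.$$

By Markov's inequality, $\|\Xi\|\le n\sqrt{2/\delta}$ with probability at least $1-\delta/2$. The norm of each row of $\Xi_1^{-1}$ is the reciprocal of the absolute value of a standard Gaussian variable. Thus $\|\Xi_1^{-1}\|\le2n^{3/2}/\delta$ with probability at least $1-\delta/2$. On both events the factor in parentheses is at most $\sqrt2+1/4<\sqrt3$. □

**THEOREM 5.1.** *Let $H$ satisfy (1.2) and be of a given type $(k,j,\kappa)$, and put $B=k+(j+1)\sqrt\kappa$. With $\tilde O(B)$ products and $\tilde O(nB^2)$ further operations one can construct, in factored form, a positive definite matrix*

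$$P=\Lambda+P_+-P_-.$$

*Here $\Lambda$ is positive diagonal, and $P_+$, $P_-$ are positive semidefinite of rank at most $\bar k$ and $\bar j$. With probability at least $1-\delta$,*

$$P\preceq H\preceq1153\,\kappa\,P.\tag{5.1}$$

*Proof.* We use Theorem 4.1 once and Lemma 5.1 twice, each with failure probability $\delta/3$. Let $Z=e^{Y_T}$ and $M=M(y_T)$.

First apply the lemma to $G_1=M/\sigma$, with $r=\bar k$ and $f(\lambda)=(\lambda/2)^{\lceil\log_2(1/\zeta)\rceil}$. This takes $O(\bar kL)$ products and gives

$$0\preceq N_1\preceq M/\sigma\preceq N_1+3I.$$

Write $I+N_1=CC^T$, where $C-I$ has rank at most $\bar k$. Such a factor is obtained from an orthonormal basis of the range of $N_1$ and a Cholesky factorization of order at most $\bar k$. Put $M'=C^{-1}MC^{-T}$ and $G_2=(2M')^{-1}$. From

$$M\preceq3\sigma\,CC^T,\qquad CC^T\preceq I+M\preceq2e^RM,$$

we obtain

$$\frac1{6\sigma}I\preceq G_2\preceq e^RI.\tag{5.2}$$

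On the span of the eigenvectors of $M$ with eigenvalue at least $1$, we have $x^TCC^Tx\le2x^TMx$. By the minimax principle, $G_2$ has at most $\bar j$ eigenvalues above $1$.

Let $\pi$ be a Chebyshev polynomial for $[1/2,3\sigma]$, normalized by $\pi(1/4)=1$. A degree of $O(\sqrt\sigma L)$ ensures

$$|\pi|\ge1\ \text{ on }(0,1/4],\qquad |\pi|\le\frac{\zeta}{6\sigma e^R}\ \text{ on }[1/2,3\sigma].$$

By (5.2), the function $f(\lambda)=e^R\lambda^{-1}\pi(1/(2\lambda))$ meets the hypotheses of Lemma 5.1 for $G_2$, with $r=\bar j$. The resulting matrix is

$$N_2=X(2X^TM'X)^\dagger X^T,\qquad X=\pi(M')\Xi.$$

It requires $O(\bar j\sqrt\sigma L)$ products and no inversion of $M'$. The lemma and (5.2) give

$$G_2\preceq N_2+3I\preceq(1+18\sigma)G_2.$$

Inverting these inequalities shows that

$$P=\tfrac12Z^{-1/2}C(N_2+3I)^{-1}C^TZ^{-1/2}$$

satisfies $P\preceq H\preceq(1+18\sigma)P$, which implies (5.1).

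This matrix is positive definite for every outcome of the random draws. Moreover, $(N_2+3I)^{-1}$ is $I/3$ minus a positive semidefinite matrix of rank at most $\bar j$. So $P$ has the stated form, with $\Lambda=Z^{-1}/6$ and $P_+=Z^{-1/2}N_1Z^{-1/2}/6$. Each multiplication by $M'$ costs $O(n\bar k)$ further operations, and the factorizations cost $O(n(\bar k+\bar j)^2)$. □

In particular, any preconditioner of the form (2.1) is matched by (5.1). For every diagonal $D\succeq0$ we also have

$$P+D\preceq H+D\preceq1153\,\kappa\,(P+D),$$

and (5.1) passes to principal submatrices. One matrix $P$ therefore serves every active set and every Newton matrix of the form $H+D$, which is the form used in [3]. When $D$ changes, only the small factorization in the Woodbury formula is repeated, and no new product is needed.

## 6. Solution of the box-constrained problem.

We apply Nesterov's accelerated projected gradient method [17] in the metric of $P$. Let $K=1153\kappa$ and $v_0=x_0$.

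> **PRECONDITIONED ALGORITHM. $t$th iteration**
>
> Given $x_t$ and $v_t$.
>
> 1. Compute $g(v_t)$.
> 2. Set $x_{t+1}=\operatorname{argmin}_{x\in\Omega}\left\{g(v_t)^T(x-v_t)+\frac K2\|x-v_t\|_P^2\right\}$.
> 3. Set $v_{t+1}=x_{t+1}+\frac{\sqrt K-1}{\sqrt K+1}(x_{t+1}-x_t)$.

Only Step 1 requires a product. Step 2 is an explicit strictly convex quadratic program with a diagonal-plus-low-rank Hessian, and we assume that it is solved exactly.

Under (5.1), $q$ is $1$-strongly convex and $K$-smooth in the inner product defined by $P$. The standard estimate [2, Theorem 10.42] then reads

$$q(x_t)-q^*\le\left(1-\frac1{\sqrt K}\right)^t\left(q(x_0)-q^*+\tfrac12\|x_0-x^*\|_P^2\right),\tag{6.1}$$

where $x^*$ is the solution. By strong convexity, the last factor is at most $2(q(x_0)-q^*)$.

**THEOREM 6.1.** *Assume (1.2).*

*(i) If $H$ is of a given type $(k,j,\kappa)$, then a point satisfying (1.3) is obtained with probability at least $1-\delta$ using*

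$$\tilde O\big(k+(j+1)\sqrt\kappa\big)+O\big(\sqrt\kappa\,\log(1/\varepsilon)\big)$$

*products.*

*(ii) There is an algorithm that is not given the type, returns only points satisfying (1.3), and with probability at least $1-\delta$ stops after*

$$\tilde O\big(\chi^*(H)\log(1/\varepsilon)\big)$$

*products.*

*Proof.* Part (i) follows from Theorem 5.1 and (6.1).

For (ii) we need a stopping test. For $x\in\Omega$ let

$$\omega(x)=\max_{z\in\Omega}\left\{g(x)^T(x-z)-\tfrac12\|x-z\|^2\right\}.$$

The maximizer $z$ is the projection of $x-g(x)$ onto $\Omega$, so $\omega(x)$ costs one product. We have

$$q(x)-q^*\le\omega(x)\le\beta\,(q(x)-q^*).$$

The first inequality follows from $H\succeq I$. The second follows by evaluating $q$ at $x+(z-x)/\beta$. Consequently the test

$$\omega(x)\le(\varepsilon/\beta)\,\omega(x_0)\tag{6.2}$$

implies (1.3), and it is passed by any point of relative error at most $\varepsilon/\beta^2$.

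List the $O(L^3)$ triples in which $k+1$, $j+1$ and $\sqrt\kappa$ are powers of two, capped at $n$, $n$ and $\sqrt\beta$ respectively. Order them by the value $k+(j+1)\sqrt\kappa$. For each triple in turn, run the method of (i) with accuracy $\varepsilon/\beta^2$, and stop if (6.2) holds. Repeat the list if necessary. The iteration limits of a run depend only on its parameters, so its cost bound holds even when the triple is wrong.

By (1.5), $H$ is of some type with $\kappa\le\beta$ and value at most $2\chi^*(H)$. Rounding upward gives a valid triple in the list with value at most $8\chi^*(H)$. Its run passes (6.2) with probability at least $1-\delta$. The $O(L^3)$ preceding triples have no larger value, which proves the bound. □

## 7. A lower bound.

We now show that the dependence on $k$, $j$ and $\kappa$ cannot be improved in the worst case, apart from logarithms and the trivial bound of $n$ products. Lower bounds in terms of the ord\-inary condition number are given in [8, 22]. Our argument adapts the Gaussian conditioning idea of Braverman et al. [6] and keeps track of the type of the instance.

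We use two standard estimates for a standard Gaussian $d\times d$ matrix $X$; see [15, Appendix A]. The first is that $\|X\|\le3\sqrt d$ with probability at least $1-e^{-d/2}$. The second is that, for $0\le i\le d-2$, the first $d-i$ columns have smallest singular value below $\theta(i+1)/\sqrt d$ with probability at most $(\mathrm e\theta)^{i+1}$.

**THEOREM 7.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0\le k,j<n$, $\kappa\ge1$, and*

$$B=\min\{n,\ k+(j+1)\sqrt\kappa\}\ge C_0.$$

*Suppose that a randomized algorithm accesses $A$ only through multiplications by $A$ and $A^T$. Suppose also that it achieves (1.3) with $\varepsilon=c_0/B^2$, with probability at least $1/2$, on every problem of type $(k,j,\kappa)$ with $\beta\le C_0B^2$. Then it needs at least $c_0B$ multiplications in the worst case.*

*Proof.* Put $d'=\min\{n,\lfloor(j+1)\sqrt\kappa/900\rfloor\}$. Let $d=d'$ if $d'\ge\max\{k,j\}+2$, and let $d=\max\{k,j\}$ otherwise. For large $C_0$ we have $48\le d\le B$, and $d$ is at least a constant multiple of $B$.

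Take $\mu=0$, no finite bounds, $x_0=0$, $b=e_1$, and

$$A=\operatorname{diag}(X,\rho I_{n-d}),$$

where $\rho=1/(300\sqrt d)$ if $d=k$, and $\rho=3\sqrt d$ otherwise. Use the estimates above with $\theta=1/300$, together with interlacing. With probability at least $0.97$, the singular values of $X$ lie in $[1/(300\sqrt d),3\sqrt d]$ and, if $d\ge j+2$, all but $j$ of them are at least $(j+1)/(300\sqrt d)$.

On this event $A^TA$ is of type $(k,j,\kappa)$. Indeed, if $d=k$ or $d=j$, all eigenvalues of $X^TX$ may be counted as outliers on the appropriate side. Otherwise, all but $j$ small eigenvalues lie in an interval of ratio $(900d/(j+1))^2\le\kappa$. After a fixed normalization, (1.2) holds with $\beta=(900d)^2$.

Fix the random choices of the algorithm, and suppose that it makes at most $d/2-1$ multiplications. Each is simulated by one with $X$ or $X^T$. We reveal extra information so as to maintain the following situation. In orthonormal bases determined by the past, all of $X$ is known except a $\nu\times\nu$ block $G$, which is conditionally standard Gaussian. The component $x'$ of $X^{-1}e_1$ in the domain of this block satisfies $Gx'=r$, with $r$ known. Initially $G=X$ and $r=e_1$.

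Only the component of a query that acts on $G$ matters. Normalize it to a unit vector $v$, chosen arbitrarily if the component is zero. For a query to $X$, take $v$ and $Gv/\|Gv\|$ as the first basis vectors of the domain and the range. For a query to $X^T$, take $G^Tv/\|G^Tv\|$ and $v$. In the two cases,

$$G=\begin{pmatrix}a&\xi^T\\0&G'\end{pmatrix}\qquad\text{or}\qquad G=\begin{pmatrix}a&0\\ \xi&G'\end{pmatrix}.$$

Here $a^2$ is chi-square with $\nu$ degrees of freedom, $\xi$ and $G'$ are standard Gaussian, and all three are independent. We reveal everything except $G'$. With $r=(r_1,r_\perp)$ in the new basis, the next right-hand side is

$$r'=r_\perp\qquad\text{or}\qquad r'=r_\perp-r_1\xi/a.$$

In the first case $r'$ is the projection of $r$ onto a uniformly random hyperplane. Hence

$$\mathbb E\|r'\|^{-2}=\frac{\nu-2}{\nu-3}\,\|r\|^{-2}.$$

In the second case we use, for a fixed vector $z$ and scalar $\tau$,

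$$\mathbb E\|z+\tau\xi\|^{-2}\le\frac1{\|z\|^2+(\nu-5)\tau^2}.\tag{7.1}$$

To verify this for $\tau\ne0$, write the noncentral chi-square distribution as a Poisson mixture. The left side then equals

$$\frac1{2\tau^2}\int_0^1t^{(\nu-5)/2}\exp\left(-\frac{(1-t)\|z\|^2}{2\tau^2}\right)dt,$$

and $t\le e^{t-1}$ gives (7.1). With $z=r_\perp$ and $\tau^2=r_1^2/a^2$, the right side of (7.1) is concave in $a^2$. Since $\mathbb E a^2=\nu$, Jensen's inequality shows that in both cases

$$\mathbb E\|r'\|^{-2}\le\frac\nu{\nu-5}\,\|r\|^{-2}.$$

Treat the first block $\hat x$ of the output as one last query to $X$. There are at most $d/2$ steps in all, so the final vector $r$ satisfies

$$\mathbb E\|r\|^{-2}\le\left(1+\frac5{d/2-4}\right)^{d/2}\le e^6.$$

Thus $\|r\|^2\ge e^{-6}/10$ with probability at least $0.9$. The vector $\hat x$ is orthogonal to the domain of the final block. Therefore

$$\|\hat x-X^{-1}e_1\|\ge\|G^{-1}r\|\ge\|r\|/\|X\|.$$

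With probability at least $0.87$, the instance belongs to the stated class and the relative error is at least

$$\|X\hat x-e_1\|^2\ge\frac{e^{-6}}{10\,(900d)^2}.$$

For sufficiently small $c_0$ this contradicts the assumed guarantee. The algorithm must therefore make more than $d/2-1$ multiplications. □

## 8. Conclusions.

The classical CG bound with outliers, evaluated at the best column scaling, can be attained up to logarithms without knowing that scaling and in the presence of box constraints. The same construction competes with every diagonal-plus-low-rank preconditioner, and its output remains valid under all nonnegative diagonal modifications of the Hessian. The product count is optimal, up to logarithms, in the worst case over each type; we do not claim optimality for each individual matrix. The powers of the logarithms are large, the CG estimate relies on exact arithmetic, and no numerical experiments are reported.
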